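# A Square-Root Threshold for Efficient Robust Chinese Remaindering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$ arbitrary moduli and a dynamic range $K$, the residue error bound $\delta(K)$ under which an integer can be robustly reconstructed is known exactly. The known decoders that attain it have exponential cost. We ask how much of $\delta(K)$ an efficient decoder can attain when it is designed for the moduli in advance. We prove that every set of moduli has a polynomial-size decoding circuit for errors below $\frac18\delta(K)\sqrt{(\log L)/L}$. Conversely, assume that unambiguous search problems do not all have circuits of quasi-polynomial size, which is the case if factoring has none. Then there are explicit moduli, each polynomially bounded in $L$, for which no circuits of quasi-polynomial size tolerate errors $\delta(K)L^{-1/2+\varepsilon}$, for any fixed $\varepsilon>0$. The same holds for suitable large prime moduli. The assumption is also necessary for such a lower bound. Finally, if learning with errors is hard, then no polynomial-time decoder without preprocessing attains an inverse polynomial fraction of $\delta(K)$ on $3\beta$ random primes of $\beta$ bits with $K=4^\beta$.

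## I. Introduction

Undersampled frequency estimation and phase unwrapping both require an integer $X\in[0,K]$ to be estimated from noisy residues modulo $m_1,\dots,m_L$. A robust Chinese remainder theorem (RCRT) recovers the folding numbers $\lfloor X/m_l\rfloor$ exactly, so that the error in $X$ is no larger than the errors in the residues. The necessary redundancy comes from common divisors of the moduli, or from a range smaller than their least common multiple. Three lines of work bear on the cost of this reconstruction.

i) **Closed forms.** Wang and Xia [2] gave a closed-form RCRT for moduli that are a common factor times pairwise coprime integers. The multi-stage RCRT [3] applies to more general moduli, with a tolerance that depends on how they are grouped. For two moduli, Xiao, Xia and Huo [4] obtained the exact trade-off between range and tolerance, together with a closed-form decoder.

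ii) **The exact error bound for general moduli.** Xiao, Huang, Ye and Xiao [1] introduced the shift pseudo metric and determined the optimal tolerance $\delta(K)$ for all moduli. They also proposed random primes as moduli. Their decoder stores about $(2\delta)^L$ error vectors. Guo and Xia [5] recently extended the exact trade-off to unequal error bounds, again with a search as the decoder. Lattice reduction gives a polynomial-time decoder [6], but its tolerance is limited by the approximation factor of the reduction.

iii) **Lattice decoding.** With preprocessing, lattices can be decoded using samples from the dual lattice [7]–[10]. In the other direction, there are now strong hardness results for shortest vectors and unique decoding when the lattice is part of the input [11]–[13]. A receiver, however, is built for its moduli, so anything that a reduction encodes in the lattice is available to its designer. Hardness with preprocessing is known for closest vector and nearest codeword problems [14]–[16]. To our knowledge, those results do not reach below the unique decoding radius, where RCRT operates.

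This leaves open whether general moduli admit anything like the closed forms of i). Our contributions are as follows.

- Every set of moduli has a decoder of size $2^{O(\theta^2L)}$ times a polynomial that tolerates errors below $\theta\delta(K)$, for any $\theta\le1/8$ (Theorem 1). The size is polynomial for $\theta=\frac18\sqrt{(\log L)/L}$. Constructing the decoder may take a long time.
- The exponent $1/2$ is optimal in the worst case, unless every unambiguous search problem, including factoring, has circuits of quasi-polynomial size (Theorems 3 and 4). This is our main result. It covers both kinds of redundancy: moduli of $O(\log L)$ bits at full range, and large primes at reduced range.
- The assumption cannot be weakened. For circuits of quasi-polynomial size, improving the exponent for all moduli is equivalent to decoding all moduli up to $\delta(K)$, and to solving all unambiguous search problems (Theorem 4).
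- If learning with errors is hard, preprocessing is indispensable, even for random prime moduli with suitable parameters (Theorem 5).

Several ideas are borrowed. Our decoder adapts the dual sampling method of Aharonov and Regev [7] and its successors [8]–[10], with a compactly supported window in place of a Gaussian. Signed tables and the Hadamard transform come from the hardness proofs of Dinur et al. [17], [18], as also used in [11]. Lemma 3 is a form of the expansion theorem of Kalev and Ta-Shma [19]. Section VI uses the exchange of dimension for modulus from [20]. The new steps are an exact gluing lemma for sparse tables, the fixed linear system built from it, and the realization of that system by small moduli.

Section II gives the background and Section III the decoder. Section IV builds the linear system, and Section V turns it into moduli and proves the main result. Section VI treats random primes, and Section VII concludes.

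## II. Background

Table I lists the notation. We write $\log$ for $\log_2$, and assume $m_0\le K<M$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $m_1,\dots,m_L$ | the moduli, integers at least 2 |
| $m_0$, $M$ | their minimum and least common multiple |
| $b$ | the input length $\sum_l\lceil\log m_l\rceil$ |
| $\langle X\rangle_m$ | the residue of $X$ in $[0,m)$ |
| $\mathbf u(X)$ | the folding vector $(m_l\lfloor X/m_l\rfloor)_{l\le L}$ |

For an unknown integer $X\in[0,K]$, the receiver sees the integers
$$\tilde r_l=\langle X\rangle_{m_l}+\Delta_l\in[0,m_l),\qquad l=1,\dots,L.$$
The error bound of [1, Theorem 3] is
$$\delta(K)=\frac14\min_{m_0\le X\le K}\ \max_l\ \langle X\rangle_{m_l}. \tag{1}$$
Note that $1\le4\delta(K)\le m_0$.

Say that $\mathbf u$ *explains* $\tilde{\mathbf r}$ if $\mathbf u=\mathbf u(X)$ for some $X\in[0,K]$ whose errors all satisfy $|\Delta_l|<\delta(K)$. For fixed moduli and $K$, a circuit of size $b^{O(1)}$ tests this condition. It checks that $m_l\mid u_l$ and intersects the intervals in which $X$ must lie. The following lemma restates what we need from [1].

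**Lemma 1.** *(a) If $m_l\mid u_l$ for all $l$ and $0<\max_lu_l\le K$, then $\max_lu_l-\min_lu_l\ge4\delta(K)$.*

*(b) At most one vector explains a given $\tilde{\mathbf r}$.*

*Proof.* For (a), the integer $Y=\max_lu_l$ lies in $[m_0,K]$, and $\langle Y\rangle_{m_l}\le Y-u_l$. Apply (1).

For (b), let $X\ge X'$ both have errors below $\delta(K)$. The entries of $\mathbf u(X)-\mathbf u(X')$ lie in $[0,K]$ and equal $X-X'+\Delta_l-\Delta'_l$. Any two differ by less than $4\delta(K)$, so they all vanish by (a). ∎

**Definition 1.** For $0<\theta\le1$, a *$\theta$-decoder* for given moduli and $K$ is a Boolean circuit that outputs $\mathbf u(X)$ whenever $\max_l|\Delta_l|<\theta\delta(K)$.

Finding $\mathbf u(X)$ is equivalent to robust reconstruction. On the one hand, $u_l+\tilde r_l=X+\Delta_l$. On the other, if $|\hat X-X|\le\delta(K)$, then $u_l$ is the multiple of $m_l$ nearest to $\hat X-\tilde r_l$. The circuit may depend on the moduli in any way, so the definition covers closed forms, multi-stage schemes with any grouping, and stored tables.

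**Definition 2.** A Boolean circuit $C(y,w)$ is *unambiguous* if for each $y$ at most one $w$ has $C(y,w)=1$. A *solver* for $C$ is a circuit that outputs this $w$ from $y$ whenever it exists.

Gates have fan-in at most two, and size includes the inputs. *Quasi-polynomial* in $N$ means at most $2^{(\log N)^{O(1)}}$. Factoring is an unambiguous problem: $w$ is the sorted list of prime factors of $y$ in a fixed encoding.

The next lemma lets our reductions avoid errors that wrap around a modulus.

**Lemma 2.** *Let $E$ be a positive integer with $3E(L+1)\le m_0$. Suppose $\tilde r_l\equiv X+\Delta_l\pmod{m_l}$ and $|\Delta_l|\le E$ for all $l$. From $\tilde{\mathbf r}$ one can find in polynomial time a shift $c\in\{0,3E,\dots,3EL\}$ such that $\langle\tilde r_l+c\rangle_{m_l}=\langle X+c\rangle_{m_l}+\Delta_l$ for all $l$.*

*Proof.* It suffices to have $\langle\tilde r_l+c\rangle_{m_l}\in[E,m_l-E)$. Each $l$ forbids a cyclic interval of $2E$ residues, and hence at most one of the $L+1$ shifts. ∎

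We also use the prime number theorem in short intervals [21, Ch. 10]: for $x^{2/3}\le y\le x$, the number of primes in $(x,x+y]$ is
$$\bigl(1+O(1/\ln x)\bigr)\,y/\ln x. \tag{2}$$

## III. A Decoder for Arbitrary Moduli

Let $\theta\le1/8$ and write $\delta=\delta(K)$. By increasing $\theta$ we may assume that $1/\theta$ is an integer between $8$ and $8L$. This changes $1+\theta^2L$ by at most a constant factor. Define
$$T(\mathbf u)=\Bigl(\frac{2u_1}{K},\frac{u_2-u_1}{2\delta},\dots,\frac{u_L-u_1}{2\delta}\Bigr),\qquad \Lambda=T(m_1\mathbb Z\times\dots\times m_L\mathbb Z).$$

Every nonzero vector of $\Lambda$ has $\ell_\infty$ norm at least 1. Otherwise, after a change of sign, its preimage would satisfy $0<\max_lu_l<K/2+2\delta\le K$ and $\max_lu_l-\min_lu_l<4\delta$, contrary to Lemma 1.

Let $\psi$ be the Parzen window
$$\psi(x)=\begin{cases}1-24x^2+48|x|^3,&|x|\le1/4,\\ 2(1-2|x|)^3,&1/4\le|x|\le1/2,\\0,&|x|\ge1/2.\end{cases}$$
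It decreases on $[0,1/2]$. It is a multiple of the fourfold convolution of a centered rectangular window, so its Fourier transform is nonnegative and decays like $|\xi|^{-4}$. Put
$$f(\mathbf t)=\sum_{\mathbf v\in\Lambda}\prod_l\psi(t_l-v_l).$$
By the separation of $\Lambda$,
$$f(\mathbf v+\mathbf e)=\prod_l\psi(e_l)\qquad\text{for }\mathbf v\in\Lambda,\ \|\mathbf e\|_\infty\le1/2. \tag{3}$$
Poisson summation gives $f(\mathbf t)=\sum_{\mathbf w\in\Lambda^*}p_{\mathbf w}\cos(2\pi\,\mathbf w\cdot\mathbf t)$, where $p_{\mathbf w}\ge0$ and $\sum p_{\mathbf w}=f(\mathbf 0)=1$.

Set $D=8K\delta/\theta$ and $\eta=\theta^2e^{-48\theta^2L}$. The lattice $\Lambda$ is contained in $D^{-1}\mathbb Z^L$, and the logarithm of its index is $b^{O(1)}$. Draw $\eta^{-2}b^{O(1)}$ independent vectors from the distribution $p$. By Hoeffding's inequality and a union bound over the cosets, there is a sample whose average cosine is within $\eta/2$ of $f$ on all of $D^{-1}\mathbb Z^L$.

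Store this sample. Each vector, reduced modulo $D\mathbb Z^L$, takes $b^{O(1)}$ bits. Computing the cosines to accuracy $\eta/2$ gives a function $\tilde f$ with $|\tilde f-f|\le\eta$ on $D^{-1}\mathbb Z^L$.

**Algorithm 1.**

**Input:** $\tilde{\mathbf r}$. Run the following steps for each $X_0\in\{j\theta K/2:0\le j\le2/\theta\}$.

Step-1. Set $\mathbf t^{(0)}=T(X_0\mathbf 1-\tilde{\mathbf r})$.

Step-2. For $i=0,\dots,\lceil\log K\rceil$, proceed as follows. For each $l$, let $\sigma^{(i)}_l$ be the value of $\sigma\in\{0,\pm\theta/2,\pm\theta\}$ that maximizes $\tilde f$ when $\sigma$ is subtracted from coordinate $l$ of $\mathbf t^{(i)}$. Then set $\mathbf t^{(i+1)}=2(\mathbf t^{(i)}-\boldsymbol\sigma^{(i)})$.

Step-3. Round $T^{-1}\bigl(\mathbf t^{(0)}-\sum_i2^{-i}\boldsymbol\sigma^{(i)}\bigr)$ to the nearest integer vector.

**Output:** any resulting vector that explains $\tilde{\mathbf r}$.

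**Theorem 1.** *For all moduli, all $m_0\le K<M$ and all $0<\theta\le1/8$, there is a $\theta$-decoder of size $2^{O(\theta^2L)}b^{O(1)}$. In particular, there is a decoder of size $b^{O(1)}$ with $\theta=\frac18\sqrt{(\log L)/L}$.*

*Proof.* Algorithm 1 has the stated size, and it evaluates $\tilde f$ only on $D^{-1}\mathbb Z^L$. Take $X_0$ with $|X_0-X|\le\theta K/4$. Then $\mathbf t^{(0)}=T(\mathbf u(X))+\mathbf e$, where
$$e_1=\frac{2(X_0-X-\Delta_1)}K,\qquad e_l=\frac{\Delta_1-\Delta_l}{2\delta}\quad(l\ge2).$$
Since $\delta\le K/4$, we have $\|\mathbf e\|_\infty\le\theta$.

One of the five candidates $\sigma$ is within $\theta/4$ of $e_l$. By (3), its value of $f$ exceeds that of any candidate farther than $\theta/2$ from $e_l$ by at least
$$\bigl(\psi(\theta/4)-\psi(\theta/2)\bigr)\psi(\theta)^{L-1}\ge3\theta^2(1-24\theta^2)^L\ge3\eta.$$
Hence $\|\mathbf e-\boldsymbol\sigma^{(0)}\|_\infty\le\theta/2$. So $\mathbf t^{(1)}$ is a lattice vector plus the error $2(\mathbf e-\boldsymbol\sigma^{(0)})$, whose norm is again at most $\theta$.

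Repeating the argument, $\sum_i2^{-i}\boldsymbol\sigma^{(i)}$ is within $\theta/K$ of $\mathbf e$. The map $T^{-1}$ expands $\ell_\infty$ distances by at most $K$, so Step-3 returns $\mathbf u(X)$. By Lemma 1, no other vector can be output. ∎

## IV. Reconstructing Sparse Tables from Residues

For the lower bound we need one linear system that serves all inputs of a given circuit. We start from the problem of recovering several unknowns from unordered residues, as in [1, Section VI], but for polynomials. We show that linear consistency conditions alone force sparse residue tables to come from one global table.

### A. Residue Maps

Let $n=2^k$ with $k$ large, and set
$$v=k^2,\quad h=2^{k^2},\quad d=v+n,\quad \kappa^*=h^v/d^2,\quad\varepsilon_0=10^{-4}.$$
Choose a prime $q$ with $hd^2/\varepsilon_0\le q\le2hd^2/\varepsilon_0$. Let $U$ be the space of polynomials in $\mathbb F_q[z]$ of degree less than $v$.

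The set of *seeds* is $S=\mathbb F_q\cup\{*\}$. For a position $i\in[n]=\{1,\dots,n\}$, put
$$a_{i,s}=z^{v+i-1}\bmod(z-s)^v\quad(s\in\mathbb F_q),\qquad a_{i,*}=0.$$
For $J\subseteq[n]$ write $U_J=U\times\mathbb F_q^J$. To *reduce* a block $B\subseteq J$ with seed $s$ is to apply
$$\pi_{B,s}:U_J\to U_{J\setminus B},\qquad(u,x)\mapsto\Bigl(u+\sum_{i\in B}x_ia_{i,s},\ x|_{J\setminus B}\Bigr).$$
Reductions of disjoint blocks commute.

A *table* $\alpha$ is an integer-valued function on some $U_J$. Its support points are its *atoms*, and $|\alpha|$ is their number. A map acts on tables by summing over fibers. Random seeds are always uniform and independent.

**Lemma 3** (after [19]). *If $Z\subseteq U_J$ and $|Z|<\kappa^*$, then $\mathbb E_s|\pi_{B,s}(Z)|\ge(1-\varepsilon_0)|Z|$. Consequently, if $|\alpha|<\kappa^*$ and $\pi_{B,s}\alpha=0$ for all $s$, then $\alpha=0$.*

*Proof.* Points that differ in a position outside $B$ never collide, so we may fix those positions. Identify a point with the polynomial $g=u+\sum_{i\in B}x_iz^{v+i-1}$, of degree less than $d$. For $s\in\mathbb F_q$ its reduction is $g\bmod(z-s)^v$. By induction on $|Z|$, it suffices to find one $g\in Z$ that collides with another point for at most $hd^2$ seeds.

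For a polynomial $R(z,Y_0,\dots,Y_{v-1})$ of degree less than $h$ in each variable, write $R[g]=R(z,g,g',\dots,g^{(v-1)})$. Then $\deg R[g]<hd^2$. Since $h^{v+1}>|Z|hd^2$, some nonzero $R$ satisfies $R[g]=0$ for all $g\in Z$. Take one of least total degree.

Let $Y_j$ be the last of the variables $Y_i$ that occurs in $R$. One exists because $Z$ is nonempty. As $h\le q$, the derivative $R_j=\partial R/\partial Y_j$ is nonzero. By minimality, $R_j[g]\ne0$ for some $g\in Z$.

Let $s\in\mathbb F_q$ satisfy $R_j[g](s)\neq0$. Suppose that another $g_1\in Z$ collides with $g$ at $s$. Then $g_1-g$ vanishes at $s$ to an exact order $e$ with $v\le e<d\le q$, and its $i$th derivative vanishes to exact order $e-i\ge1$ for $i\le j$. Taylor expansion gives
$$0=R[g_1]-R[g]\equiv R_j[g]\,(g_1-g)^{(j)}\not\equiv0\pmod{(z-s)^{e-j+1}},$$
a contradiction. Thus $g$ can collide only at the roots of $R_j[g]$ and at the seed $*$. This proves the first statement.

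For the second, if $\alpha\ne0$, some seed maps its support to more than $|\alpha|/2$ points. Some atom is then alone in its fiber, so the reduced table is nonzero. ∎

### B. Gluing

**Lemma 4.** *Partition $J$ into blocks $B_1,\dots,B_r$, where $r\in\{3,4\}$, and write $\pi_{i,s}$ for $\pi_{B_i,s}$. For each $i$ and $s$ let $\alpha_{i,s}$ be a table on $U_{J\setminus B_i}$ with $|\alpha_{i,s}|\le\kappa$, where $3\kappa<\kappa^*$. Suppose that*
$$\pi_{j,t}\,\alpha_{i,s}=\pi_{i,s}\,\alpha_{j,t}\qquad\text{for all }i\ne j\text{ and }s,t\in S. \tag{4}$$
*Then there is a table $\mu$ on $U_J$ with $|\mu|\le2\kappa$ and $\pi_{i,s}\mu=\alpha_{i,s}$ for all $i,s$.*

*Proof.* Let $\Phi=\sum_i\mathbb E_s|\alpha_{i,s}|$. We prove the following claim for any family that satisfies (4), has all supports smaller than $\kappa^*$, and has $\Phi>0$.

*Claim.* There are $\zeta\in U_J$ and an integer $c\ne0$ such that, for each $i$, we have $\alpha_{i,s}(\pi_{i,s}\zeta)=c$ for at least three quarters of the seeds $s$.

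Given the claim, subtract $c$ from every $\alpha_{i,s}$ at the point $\pi_{i,s}\zeta$. This preserves (4), lowers $\Phi$ by at least $r/2$, and adds at most one atom to each table. Initially $\Phi\le r\kappa$. So all tables vanish after at most $2\kappa$ steps, and no support exceeds $3\kappa$ on the way. The sum of the subtracted point masses is $\mu$. It remains to prove the claim.

*Clean pairs.* For $\mathbf s\in S^r$, reduce all remaining blocks of $\alpha_{1,s_1},\dots,\alpha_{r,s_r}$, using seed $s_j$ for $B_j$. By (4), all $r$ tables reduce to the same table on $U$. An atom lies *over* $(\mathbf s,w)$ if it reduces to $w\in U$. Call $(\mathbf s,w)$ *clean* if each of the $r$ tables has exactly one atom over it. Atoms over other pairs are *spoiled* for $\mathbf s$.

By Lemma 3, applied $r-1\le3$ times, the support of each table shrinks by an expected fraction of at most $3\varepsilon_0$. A fiber with $m\ge2$ atoms causes a loss of $m-1\ge m/2$. Hence the expected number of atoms that collide within their own table is at most $6\varepsilon_0\Phi$.

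If a pair has atoms but is not clean, some table has at least two atoms over it. Indeed, a single atom makes the common reduced value nonzero, so every table then has an atom there. Such a pair therefore carries at least two colliding atoms and at most three others. It follows that
$$\mathbb E[\#\text{ spoiled atoms}]\le15\varepsilon_0\Phi,\qquad\mathbb E[\#\text{ clean }w]\ge(1-15\varepsilon_0)\Phi/r. \tag{5}$$

*Labels.* Let $\zeta_1,\dots,\zeta_r$ be the atoms over a clean pair $(\mathbf s,w)$. They have a common coefficient $c\neq0$. Restricting (4) to the points over $w$ gives
$$\pi_{j,s_j}\zeta_i=\pi_{i,s_i}\zeta_j. \tag{6}$$
So the atoms agree on the blocks that they share, and together they specify a vector $x\in\mathbb F_q^J$. Let $\zeta$ be the unique point with second component $x$ that reduces to $w$. Then $\pi_{i,s_i}\zeta=\zeta_i$ for all $i$. Call $(\zeta,c)$ the *label* of the pair.

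For fixed $i\ne j$, the data $(s_i,s_j,\zeta_i)$ determine the label. By cleanness, $\zeta_j$ is the only atom of $\alpha_{j,s_j}$ that satisfies (6). The atoms $\zeta_i,\zeta_j$ determine $x$, and then $\pi_{i,s_i}\zeta=\zeta_i$ determines $\zeta$.

*A frequent label.* For each label that occurs, let $\Omega\subseteq S^r$ be the set of $\mathbf s$ at which it occurs. It occurs at most once for each $\mathbf s$. Let $\Omega^l$ consist of the vectors that differ from a member of $\Omega$ at most in coordinate $l$.

Fix $l$. Since $r\ge3$, we can fix distinct $i,j\ne l$. If $\mathbf s\in\Omega^l\setminus\Omega$, then $\pi_{i,s_i}\zeta$ is an atom of $\alpha_{i,s_i}$. It is spoiled for $\mathbf s$, since otherwise the preceding paragraph would give $\mathbf s\in\Omega$. By the same paragraph, different labels give different spoiled atoms at a given $\mathbf s$. Therefore (5) yields
$$\sum_{\text{labels}}\sum_{l=1}^r\Pr(\Omega^l\setminus\Omega)\le15r\varepsilon_0\Phi\le\frac1{40}\sum_{\text{labels}}\Pr(\Omega).$$

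Some label thus has $\Pr(\Omega^l)\le\frac{41}{40}\Pr(\Omega)$ for every $l$. The Loomis–Whitney inequality [22] states that $\Pr(\Omega)^{r-1}\le\prod_l\Pr(\Omega^l)$. Hence $\Pr(\Omega)\ge(40/41)^4>3/4$. Projecting $\Omega$ to each coordinate proves the claim. ∎

We apply Lemma 4 along a tree. A node has a set $J$ of *open* positions, divided into blocks of equal size, and a seed for every other position.

- At the root, $J=[n]$ and the blocks are its four consecutive quarters.
- A node with three or four blocks has one child for each block $B$ and seed $s$. The child closes all positions of $B$ with seed $s$.
- A child left with two singleton blocks is a leaf. A child left with two larger blocks has both halved, so that it has four blocks.

The tree has depth $2(k-1)$ and $(12|S|^2)^{k-1}$ leaves. A table at a node is a table on its space $U_J$. It reduces to a table at each descendant by the reductions along the path.

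A vector $\sigma\in S^n$ *extends* a node if it agrees with the seeds of that node. If $\sigma$ is also constant on each block of the node, then it extends some leaf below it. For a table $\alpha$ at a node extended by $\sigma$, let $\alpha[\sigma]$ be the table on $U$ obtained by reducing each open position $i$ with seed $\sigma_i$.

**Lemma 5.** *Let each leaf $\lambda$ carry a table $\beta_\lambda$ with $|\beta_\lambda|\le\kappa$, where $n^2\kappa<\kappa^*$. Suppose that*
$$\beta_\lambda[\sigma]=\beta_{\lambda'}[\sigma]\qquad\text{whenever $\sigma$ extends both $\lambda$ and $\lambda'$.} \tag{7}$$
*Then some table $\mu$ on $U_{[n]}$ with $|\mu|<\kappa^*$ reduces to $\beta_\lambda$ at every leaf.*

*Proof.* We show by induction that each node of height $e$ has a table with at most $2^e\kappa$ atoms that reduces to the tables of all leaves below it. Since $2^e\le n^2/4$, all size conditions below are met.

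Let $\alpha_{i,s}$ be the tables at the children of a node. Fix $i\ne j$ and seeds $s,t,s'$. Extend the seeds of the node to $\sigma$ by using $s$ on $B_i$, $t$ on $B_j$, and $s'$ on the other blocks. Then $\sigma$ extends a leaf below each of the children $(i,s)$ and $(j,t)$. By (7), $\alpha_{i,s}[\sigma]=\alpha_{j,t}[\sigma]$.

Thus the difference of the two sides of (4) reduces to zero under every $s'$. By Lemma 3 it is zero. Lemma 4 now supplies the table at the node. ∎

### C. A Fixed Linear System

A *system* consists of integer variables, equations $x+y=z$ on three distinct variables, and a set of variables marked as *pinned*. Its size is the number of variables plus the number of equations.

**Theorem 2.** *Let $C$ be an unambiguous circuit of sufficiently large size $N$. For some $k=\log N+O(1)$, one can construct in time $W^{O(1)}$ a system of size $W$ and an integer $\gamma$, where*
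$$2^{k^4}\le W\le2^{k^4+O(k^3)},\qquad 2^{k^4/2-O(k)}\le\gamma\le2^{k^4/2},$$
*with the following properties.*

*(a) Every pair $(y,w)$ accepted by $C$ gives a nonzero solution with entries in $\{0,\pm1\}$. Its pinned values can be computed from $y$, and $w$ can be computed from the solution, both in time $W^{O(1)}$.*

*(b) If a solution has all pinned values zero and all entries in $[-\gamma,\gamma]$, then it is zero.*

*Proof.* Describe a computation of $C$ by a vector $x\in\mathbb F_q^n$, where $n=2^k=O(N)$. Use one position for each wire and one for each gate, the latter recording the inputs of the gate as an element of $\{0,1,2,3\}$. Place the bits of $y$ in the second half of $[n]$ and everything else in the first half. Require unused positions to be zero. The accepting computations are then defined by forbidding certain values on pairs of positions. By unambiguity, each is determined by its second half.

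Take the entries of the leaf tables $\beta_\lambda$ as variables. Introduce further variables that compute the following quantities by successive additions and subtractions.

1. The entries of $\beta_\lambda[\sigma]-\beta_{\lambda'}[\sigma]$ for all distinct $\lambda,\lambda'$ and all $\sigma$ as in (7). Pin them.
2. For each $s\in S$, the entries of $\beta_\lambda[\sigma_s]$. Here $\sigma_s$ equals $*$ on the first half and $s$ on the second, and $\lambda$ is one leaf that it extends. Pin them.
3. The $\pm1$ Hadamard transform of each leaf table, computed by the usual butterfly network. First pad the table to the next power of two with pinned variables.

Also pin each entry $\beta_\lambda(u,x_i,x_j)$ for which $(x_i,x_j)$ is forbidden. There are $q^{O(k)}$ leaves, each with $q^{v+2}$ entries, and each extended by $|S|^2$ vectors $\sigma$. Hence $q^v\le W\le q^{v+O(k)}$, which gives the bounds on $W$. Put $\gamma=\lfloor h^{v/2}/(2nd)\rfloor$.

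For (a), let $x$ be the accepting computation, and let $\beta_\lambda$ be the indicator of the reduction of $(0,x)$ to $\lambda$. Set the padding to zero. Every partial sum and butterfly value lies in $\{0,\pm1\}$. The pinned values in item 2 depend only on $y$, because $a_{i,*}=0$. All other pinned values are zero. Every position is open at some leaf, so the tables reveal $x$.

For (b), Parseval's identity and item 3 give $|\beta_\lambda|\le\|\beta_\lambda\|_2^2\le\gamma^2$. Since $n^2\gamma^2<\kappa^*$, item 1 and Lemma 5 give a global table $\mu$ with $|\mu|<\kappa^*$.

For every pair $\{i,j\}$ and seed $s$, there is a leaf with open set $\{i,j\}$ and all seeds equal to $s$. To reach it, always close a block that contains neither $i$ nor $j$. The part of $\mu$ on which $(x_i,x_j)$ is forbidden reduces to zero at all these leaves, so it is zero by Lemma 3. Thus $x$ is an accepting computation for every atom $(u,x)$ of $\mu$.

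Let $\bar\mu$ be obtained from $\mu$ by deleting the first half of $x$. This deletion is injective on the atoms, so $|\bar\mu|=|\mu|$. By item 2, $\bar\mu$ reduces to zero under every seed. Lemma 3 gives $\bar\mu=0$. Hence $\mu=0$, and all variables vanish. ∎

**Remark 1.** The system depends only on $C$. The input $y$ enters through the pinned values alone, and (b) gives uniqueness for all inputs at once. This is why preprocessing will not help the decoder.

## V. Modulus Selection and the Square-Root Threshold

### A. Small Moduli with Common Divisors

Consider a graph whose edges carry pairwise coprime labels. Give each vertex $l$ the modulus $m_l$ equal to the product of its incident labels. By the classical CRT, a vector with $0\le r_l<m_l$ is the residue vector of some $X\in[0,M)$ exactly when $r_l\equiv r_j\pmod g$ for every edge $lj$ with label $g$.

**Example.** A triangle with labels $5,7,11$ gives the moduli $35,55,77$. The relation $3\cdot7=2\cdot5+11$ gives the residue vector $(21,11,0)$ of $X=231$, so $4\delta(384)\le21$.

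We will choose labels so that small residue vectors correspond to solutions of the system in Theorem 2. Let $G=W^A$, where $A$ is a sufficiently large absolute integer constant, and let $W$ be large.

**Lemma 6.** *Let $\Pi$ be a positive integer with at most $W^2$ distinct prime factors, and let $c_1,\dots,c_r$ be at most five distinct integers in $[0,2G]$. For at least half of the integers $t\in[G,2G]$ there are pairwise coprime divisors $g_i\mid t-c_i$ with $G^{2/3}\le g_i\le2G$, each coprime to $\Pi$ and to every difference $c_j-c_l$ with $j\ne l$.*

*Proof.* Let $\Pi'=\Pi\prod_{j<l}|c_j-c_l|$. For $t\ne c_i$, let $g_i$ be the largest divisor of $|t-c_i|$ coprime to $\Pi'$. The $g_i$ are pairwise coprime, since a common prime factor would divide a difference.

There are at most $4G/p^e$ nonzero multiples of $p^e$ in $[-2G,2G]$. So the average of $\ln(|t-c_i|/g_i)$ over $t\neq c_i$ is at most
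$$4\sum_{p\mid\Pi'}\frac{\ln p}{p-1}=O(\ln W).$$
The estimate follows from Mertens' theorem, because $\Pi'$ has $O(W^2)$ prime factors and the summand decreases in $p$.

By Markov's inequality, $|t-c_i|/g_i>G^{1/6}$ for a fraction $O(1/A)$ of the values $t$. Also $|t-c_i|<G^{5/6}$ for a fraction $O(G^{-1/6})$. A union bound over $i$ completes the proof. ∎

Each vertex of our graph is named by a linear form in the variables of the system. Start with a ground vertex $[0]$, and choose distinct primes $a_x\in[G,2G]$, one for each variable $x$. Then build the following edges.

1. For each variable $x$, join $[a_xx]$ to $[0]$ with label $a_x$.
2. For each variable $x$, choose $a'_x\in[G,2G]$. Join $[a'_xx]$ to $[0]$ by a divisor of $a'_x$, and to $[a_xx]$ by a divisor of $a'_x-a_x$.
3. For each equation $x+y=z$, choose $t\in[G,2G]$ and then $t'\in[G,2G]$. Join a new vertex $[tx]$ to $[a_xx]$ and $[a'_xx]$ by divisors of $t-a_x$ and $t-a'_x$. Attach new vertices $[tz]$ and $[t'y]$ in the same way. Join a new vertex $[tx+t'y]$ to $[tx]$, $[t'y]$ and $[tz]$ by divisors of $t'$, $t$ and $t'-t$, respectively.
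4. For each pinned $x$, add a *pin edge* from $[a_xx]$ to $[0]$, labeled by a new prime in $(G^2,2G^2]$.

Make the choices in items 2 and 3 one at a time, by exhaustive search using Lemma 6. Take for $\Pi$ the product of the labels chosen so far, and keep all chosen coefficients distinct. The constants $c_i$ are $0,a_x$ when choosing $a'_x$; they are $0,a_x,a'_x,a_z,a'_z$ when choosing $t$; and they are $0,t,a_y,a'_y$ when choosing $t'$. All labels are then pairwise coprime and at least $G^{2/3}$. The label dividing $t'-t$ is also coprime to $t$.

Every vertex has degree at least two. Replace each vertex by a path with one vertex for each incident edge, and label the path edges by new primes in $(G^2,2G^2]$. Vertices on the path inherit the linear form. The result has $L=\Theta(W)$ distinct moduli, with $G^2<m_l\le8G^6$, and is computed in time $W^{O(1)}$.

**Lemma 7.** *These moduli satisfy $4\delta(M-1)\ge\gamma G$. Moreover, for every accepted pair $(y,w)$, one can compute from $y$ a received vector for some $X\in[0,M)$, with errors at most $4G$, such that $w$ can be computed from this vector and $\mathbf u(X)$. Both computations take time $W^{O(1)}$.*

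*Proof.* Suppose that $X\in[0,M)$ has all residues below $\gamma G$. The residues are constant along each path, because its labels exceed $\gamma G$. Subtract the residue at the ground from all of them, and call the results *values*. They have absolute value less than $\gamma G$.

By item 1, the value at $[a_xx]$ is $a_x\xi_x$ for an integer $\xi_x$ with $|\xi_x|<\gamma$. We claim that the value at every vertex equals its form evaluated at $\xi$.

Argue in the order of construction. At a new vertex, the first two edges show that the difference between the value and the evaluated form is divisible by two coprime labels. Their product is at least $G^{4/3}$. The difference has absolute value less than $5\gamma G<G^{4/3}$, so it is zero. This proves the claim.

The third edge at $[tx+t'y]$, with label $g\mid t'-t$, now gives
$$g\mid t(\xi_x+\xi_y-\xi_z).$$
Since $g$ is coprime to $t$ and $g>3\gamma$, we get $\xi_x+\xi_y=\xi_z$. A pin edge forces $a_x\xi_x=0$, because its label exceeds $\gamma G$. By Theorem 2(b), $\xi=0$.

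So all residues of $X$ equal one integer less than $\gamma G$. As $X<M$, it is that integer, and $X<m_0$. By (1), $4\delta(M-1)\ge\gamma G$.

Now let $\xi$ be the solution given by Theorem 2(a). Let $\Delta_l$ be the form at vertex $l$ evaluated at $\xi$, so that $|\Delta_l|\le4G$. The vector $\boldsymbol\Delta$ satisfies every edge congruence except possibly on the pin edges. There the discrepancy is $a_x\xi_x$, which is computable from $y$.

Define $\tilde r_l$ by the CRT to be zero modulo each incident label, with one exception: at the end of a pin edge that belongs to $[a_xx]$, make it $a_x\xi_x$ modulo the pin label. Then $\tilde{\mathbf r}-\boldsymbol\Delta$ satisfies every edge congruence. Hence $\tilde r_l\equiv X+\Delta_l\pmod{m_l}$ for some $X$.

Apply Lemma 2 with $E=4G$, and replace $X$ by $\langle X+c\rangle_M$. This gives a valid received vector. The folding vector reveals every number $u_l+\tilde r_l=X+\Delta_l$. Since $\Delta_l=0$ at the ground, we obtain $\boldsymbol\Delta$, then $\xi$, and finally $w$. ∎

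### B. Prime Moduli with a Reduced Range

Keep the moduli just constructed, and put $\Gamma=M^6$. By (2) there are primes
$$p_l\in[\Gamma m_l,\ \Gamma m_l+\Gamma/M),$$
and they are distinct. Let $K'=\Gamma M-1$, and let $\delta'$ be the bound (1) for these primes and the range $K'$.

**Lemma 8.** *We have $4\delta'\ge\Gamma(\gamma G-1)$. Let $\tilde{\mathbf r}$ be a received vector for $X\in[0,M)$ under the moduli $m_l$, with errors at most $4G$. Then $\Gamma\tilde{\mathbf r}$ is a received vector for $X'=\Gamma X+\Gamma-1$ under the primes $p_l$, with errors less than $\Gamma(4G+1)$ and with the same folding numbers.*

*Proof.* For an integer $j$ with $0\le j<M$,
$$\Gamma jm_l\le jp_l\le\Gamma jm_l+\Gamma-1. \tag{8}$$

Let $\min_lp_l\le Y\le K'$ and $j_l=\lfloor Y/p_l\rfloor$. Then $0<\max_lj_lm_l\le M-1$. By Lemmas 1 and 7, two of the numbers $j_lm_l$ differ by at least $\gamma G$. By (8), two residues of $Y$ differ by at least $\Gamma(\gamma G-1)$. This proves the bound on $\delta'$.

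Next write $X=j_lm_l+r_l$ with $0\le r_l<m_l$. By (8), $X'-j_lp_l$ lies in $[\Gamma r_l,\Gamma r_l+\Gamma-1]$, which is contained in $[0,p_l)$. The remaining statements follow. ∎

### C. The Threshold

**Theorem 3.** *There is an absolute constant $c$ with the following property. From every unambiguous circuit $C$ of sufficiently large size $N$, one can construct, in time $L^{O(1)}$, a set of $L=2^{\Theta(\log^4N)}$ moduli, each at most $L^c$, such that any $\theta$-decoder for the range $K=M-1$ with*
$$\theta\ \ge\ L^{-1/2}\,2^{c(\log L)^{3/4}} \tag{9}$$
*becomes a solver for $C$ on adding $L^{O(1)}$ gates. There also exist $L$ distinct primes of $O(L\log L)$ bits, and a range $K'$, for which the same implication holds.*

*Proof.* Use Theorem 2 and the two constructions above. In both Lemma 7 and Lemma 8, the errors are less than $17/\gamma$ times the error bound. Since $\log L=k^4+O(k^3)$ and $\log\gamma=k^4/2-O(k)$, condition (9) implies $\theta\ge17/\gamma$ for a suitable $c$.

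The solver computes the received vector from $y$, applies the decoder, and recovers $w$ as in Lemma 7. In the prime case it first multiplies the received vector by $\Gamma$, and uses the equality of the folding numbers in Lemma 8. ∎

**Theorem 4.** *The following statements are equivalent.*

*(a) For some fixed $\varepsilon\in(0,1/2]$, all moduli and ranges have $L^{-1/2+\varepsilon}$-decoders of size quasi-polynomial in $b$.*

*(b) All unambiguous circuits have solvers of size quasi-polynomial in their own size.*

*(c) All moduli and ranges have $1$-decoders of size quasi-polynomial in $b$.*

*The equivalence persists if (a) is restricted to moduli at most $L^c$ with $K=M-1$, or to distinct prime moduli.*

*Proof.* For large $L$, the value $\theta=L^{-1/2+\varepsilon}$ satisfies (9). In Theorem 3, $b$ is quasi-polynomial in $N$, and quasi-polynomial bounds are closed under composition. So each version of (a) implies (b).

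The circuit that tests whether $\mathbf u$ explains $\tilde{\mathbf r}$ has size $b^{O(1)}$, and it is unambiguous by Lemma 1. A solver for it is a $1$-decoder. So (b) implies (c). Clearly (c) implies each version of (a). ∎

**Remark 2.** Suppose that factoring has no circuits of quasi-polynomial size. By Theorems 1 and 4, $1/2$ is then the smallest exponent $a$ for which all moduli have polynomial-size $\Omega(L^{-a})$-decoders. Applying Theorem 3 to the circuits that verify a factorization gives one explicit sequence of hard modulus sets.

The same construction shows that the error bound itself is hard to estimate.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Unless NP has deterministic quasi-polynomial-time algorithms, no deterministic polynomial-time algorithm approximates $\delta(M-1)$ within a factor $L^{1/2-\varepsilon}$, even for moduli at most $L^c$.*

*Proof.* Apply the construction to an arbitrary circuit, omitting item 2 in the proof of Theorem 2.

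If the circuit accepts nothing, the global table $\mu$ in that proof has no atoms. So property (b) still holds, and $4\delta(M-1)\ge\gamma G$.

If the circuit accepts some input, all pinned values of the corresponding solution are zero. Then $\boldsymbol\Delta+4G\mathbf 1$ is a nonconstant residue vector with entries at most $8G$. It belongs to some $X\in[m_0,M)$, so $4\delta(M-1)\le8G$. The ratio between the two cases is $\gamma/8=L^{1/2-o(1)}$. ∎

## VI. Random Prime Moduli without Preprocessing

We finally consider an algorithm that receives the moduli as part of its input, with the moduli drawn at random as in [1, Section V].

In *learning with errors* (LWE) with parameters $(n,q,B)$, one is given independent uniform vectors $\mathbf a_l\in\mathbb Z_q^n$ and the numbers $y_l=\mathbf a_l\cdot\mathbf s+e_l\bmod q$. All $e_l$ and all entries of $\mathbf s$ are integers in $[-B,B]$, and the task is to find $\mathbf s$. The letters $n$ and $q$ are unrelated to those of Section IV. For suitable Gaussian secrets and errors, LWE with polynomial $q/B$ is as hard as approximating worst-case lattice problems within polynomial factors, under quantum reductions [23], [24].

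**Theorem 5.** *Fix $a>0$, and let $L=3\beta$ and $K=4^\beta$. Suppose that, for all large $\beta$, a polynomial-time algorithm acts as an $L^{-a}$-decoder on at least a fraction $\rho\ge\beta^{-O(1)}$ of the $L$-tuples of primes in $(2^{\beta-1},2^\beta]$. Then LWE with $B\geq1$ and $Bn^{a+3}\le q\le n^{O(1)}$ can be solved from $O(n\log n)$ samples in expected polynomial time, with probability $\Omega(\rho)$, where $\beta=10\lceil n\log q\rceil$.*

*Proof.* Put $Q=q^n$, $P=2^{\beta-1}$ and $\Gamma=2PQ$.

We first bound $\delta(K)$ for uniform primes. Let $R=\lfloor P/(4\beta)\rfloor$. For $P<X\le K$, each of the integers $X,X-1,\dots,X-R+1$ has at most two prime factors in $(P,2P]$. This interval contains at least $P/\beta$ primes. So a random prime $p$ has $\langle X\rangle_p<R$ with probability at most $1/2$. By a union bound over $X$, we have $4\delta(K)\ge R$ except with probability $K2^{-L}=2^{-\beta}$.

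Next, partition $(P,2P]$ into the intervals
$$I_i=\{x:\lfloor Q\Gamma/x\rfloor=i\},\qquad Q^2\le i<2Q^2.$$
Their lengths exceed $(2P)^{2/3}$ and are within a factor four of each other. Any $Q$ consecutive lengths agree up to a factor $1+O(1/Q)$. For $0\le j<Q$, let *cell $j$* be the union of the $I_i$ with $i\equiv j\pmod Q$. By (2), all cells contain the same number of primes up to a factor $1+O(1/\beta)$.

Given an LWE sample $(\mathbf a,y)$, let $j=\sum_{i=1}^na_iq^{n-i}$, and choose a uniform prime $p$ in cell $j$. To do so, choose one of the intervals of the cell uniformly, and then an integer from a window of a fixed length that covers it. Accept if the integer is a prime in that interval. This takes $O(\beta)$ trials on average.

Since $L=3\beta$, every tuple of primes arises with at least a constant times its uniform probability. So with probability $\Omega(\rho)$, the algorithm is an $L^{-a}$-decoder for our tuple and $4\delta(K)\ge R$.

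By the choice of cell, the first $n$ base-$q$ digits of the fractional part of $\Gamma/p$ are $a_1,\dots,a_n$. Hence $q^{i-1}\Gamma/p$ is within $1/q$ of $a_i/q$ modulo 1. Consider the unknown integer
$$X=\Gamma\Bigl(Q+\sum_{i=1}^ns_iq^{i-1}\Bigr)\in(0,4PQ^2).$$
Modulo $p$, it differs from the known integer $\Gamma Q+\lfloor py/q\rfloor$ by at most
$$E=\lceil2P(n+1)B/q\rceil+1=O(P/n^{a+2}).$$

As $L=O(n\log n)$, for large $n$ we have $E<L^{-a}R/4$ and $3E(L+1)\le P$. Apply Lemma 2, which keeps the shifted integer below $K$, and run the algorithm. It determines $X$ to within $E<\Gamma/2$. Since $\Gamma\mid X$, this determines $X$ exactly. The balanced base-$q$ digits of $X/\Gamma-Q$ are the entries of $\mathbf s$. ∎

**Remark 3.** If LWE is hard for these parameters, the circuits of Theorem 1 cannot be constructed from the moduli in polynomial time, even for typical primes.

## VII. Conclusion

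Every set of $L$ moduli has a polynomial-size robust decoder that loses a factor $O(\sqrt{L/\log L})$ against the exact error bound. Unless all unambiguous search problems have circuits of quasi-polynomial size, the exponent $1/2$ cannot be improved. This holds with unlimited preprocessing and for moduli of $O(\log L)$ bits. Under that assumption, the optimal closed forms known for two moduli and for a common factor have no efficient extension to general moduli.

The lower bound is asymptotic and concerns the worst case over moduli. Two questions remain open: whether it holds for prime moduli of $O(\log L)$ bits, and whether preprocessing can overcome the square-root loss for random primes.
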